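\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\nt}[1]{\mathtt{#1}}
\DeclareMathOperator{\var}{var}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Phylogenetic distances for finite range models]{Phylogenetic distances for all finite range substitution processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study substitution processes whose rates are known, bounded, and depend in an arbitrary way on a finite neighbourhood of each site. We construct estimators and confidence intervals for the time elapsed between an ancestral sequence and a present one, and for the time since two present sequences diverged from an unknown ancestor. The ancestor is arbitrary, provided its mean substitution rate is bounded below. No stationarity, reversibility or solvability is assumed. For $N$ sites and a time $t$ in any bounded range, the intervals have length $O(\sqrt{t/N})$ and the error in the normal approximation is $O(1/\sqrt{Nt})$. Both orders are optimal. With an outgroup, the same holds without a molecular clock. This extends a theorem of Falconnet on the stationary Jukes-Cantor model with CpG influence. We also settle his monotonicity conjecture for RN models with YpR influence: it is true for the divergence time and false for the elapsed time.
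\end{abstract}

\maketitle

\section*{Introduction}

Distance methods in phylogenetics start from estimates of the times which separate aligned sequences, and one wants these estimates to come with error bars. For independent sites, this is a classical problem about a Markov chain with four states. When the rates depend on the neighbours, as they do at CpG dinucleotides, the equations for the frequencies of short words involve longer and longer words. In general, no formula is then available for the transition probabilities or for a stationary distribution. B\'erard, Gou\'er\'e and Piau \cite{BGP} solved a class of models, called RN+YpR, in which these equations close.

For the Jukes-Cantor model with CpG influence (JC+CpG), which belongs to this class, Falconnet \cite[theorem~2.4]{F} obtained asymptotically normal estimators and asymptotic confidence intervals for the elapsed time and for the divergence time. He assumes that the ancestor is at stationarity, and he inverts the probability that two aligned sites carry a given base. His extension to the RN+YpR class rests on the conjecture that this probability is monotone in time.

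Later work within this class includes numerical time estimates for the T92+CpG model \cite{FB}, and composite likelihood and particle methods \cite{BG,Hu}. Outside the class, approximate likelihood methods were developed in \cite{LH,AH}, among others. For general contexts, an observed ancestor and few differences, Mathews and Schmidler \cite{MS} locate the posterior distribution of the time up to a logarithmic factor.

The aim of this paper is to obtain confidence intervals for every finite range model and every ancestor which mutates at a positive mean rate, with an error bound for sequences of finite length. We run the expected number of differences between the two sequences backward in time, and we stop when it first vanishes. This requires no monotonicity. It only uses the fact that the two sequences agree at time zero and differ, on average, at every later time.

Several ingredients come from elsewhere. Extrapolating to a negative amount of noise, both to remove a bias and to estimate a variance, is an idea of Cook and Stefanski \cite{CS,SC} for measurement errors. Lindsay \cite{Li} estimates the variance in a Gaussian mixture by the first root of a deconvolved moment equation. Our control of negative times adapts Araki's theorem \cite{Ar} that finite range dynamics in one dimension are entire in time. The normal approximation uses an inequality of Last, Peccati and Schulte \cite{LPS}.

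Section~\ref{s:models} presents the models. Section~\ref{s:main} states the results and ends with a plan of the proofs. Unequal branch lengths and the cost of the computation are treated in the appendices.

\section{Models with finite range influence}\label{s:models}

\subsection{Local models}

Let $\cA$ be a finite alphabet, for instance $\{\nt A,\nt C,\nt G,\nt T\}$. Fix an integer $R\ge0$ and a real number $\Lambda>0$. For $j\in\Z$, the set $W_j=\{j,\dots,j+R\}$ is called a window.

\begin{defi}
A local model with range $R$ and speed $\Lambda$ is a Markov process on $\cA^\Z$ in which the word $w$ occupying $W_j$ is replaced by $w'\ne w$ at rate $q_j(w,w')\ge0$, where $\sum_{w'}q_j(w,w')\le\Lambda$ for all $j$ and $w$.
\end{defi}

The rates may vanish, they may vary along the sequence, and several neighbouring sites may change at once.

The RN+YpR models are local models with $R=2$. In these models, a transversion to the base $\nt b$ has a rate $v_{\nt b}$ which ignores the neighbours. The transition rate of a pyrimidine depends on its neighbours only through whether the right one is $\nt A$, $\nt G$ or a pyrimidine. The transition rate of a purine depends on them only through whether the left one is $\nt C$, $\nt T$ or a purine. In the JC+CpG model, every substitution has rate $1$, and a rate $r$ is added to $\nt{CG}\to\nt{CA}$ and to $\nt{CG}\to\nt{TG}$.

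\subsection{Main properties}\label{s:blocks}

We use the graphical construction of Harris \cite{Ha}. Let $\eta$ be a Poisson process of unit intensity on $\Z\times[0,t]\times[0,\Lambda]$. For each $j$ and $w$, choose disjoint subintervals of $[0,\Lambda]$ with lengths $q_j(w,w')$. A point $(j,u,\omega)$ of $\eta$ acts at time $u$: it replaces the current word $w$ of $W_j$ by $w'$ if $\omega$ lies in the corresponding subinterval.

Call the bond $\{i,i+1\}$ \emph{silent} if no window containing it carries a point of $\eta$. This has probability $\ee^{-R\Lambda t}$, independently for bonds spaced $R+1$ apart. The silent bonds therefore cut $\Z$ into finite \emph{blocks}, and the size of the block of any given site has an exponential tail, uniformly for bounded $t$. The evolution of a block is determined by its initial word and by the points of the windows it contains.

\subsection{Notations}

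Let $x\in\cA^\Z$ be the ancestral sequence. In the \emph{elapsed time setting}, $Z(u)=(x,X(u))$, where $X$ follows the model from $x$. In the \emph{divergence setting}, $Z(u)=(X^1(u),X^2(u))$, where $X^1$ and $X^2$ follow it independently from $x$. In both cases, $Z$ is a local model on the alphabet $\cA^2$ with range $R$ and speed $2\Lambda$. We observe the alignment
\[
Y=Z_{1:N}(t)\in\Omega=(\cA^2)^N,
\]
where the subscript $1{:}N$ denotes restriction to the sites $1,\dots,N$. We write $z=Z_{1:N}(0)$.

Let $Q$ be the rate matrix on $\cA^N$ obtained by keeping only the windows contained in $[1,N]$. Let $Q_1$ and $Q_2$ denote its actions on the first and on the second word of an alignment. These two operators on functions on $\Omega$ commute. Put
\[
L=Q_2\quad\text{(elapsed time)},\qquad L=Q_1+Q_2\quad\text{(divergence)}.
\]
Since $L$ is a finite matrix, $\ee^{uL}$ makes sense for negative $u$ too.

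Let $h_i(y)$ be $1$ if the two words of $y\in\Omega$ differ at site $i$, and $0$ otherwise. Put
\[
H=\sum_{i=1}^Nh_i,\qquad \rho(x)=\frac1NQ_1H(z)=\frac1NQ_2H(z).
\]
Thus $\rho(x)$ is the mean substitution rate of the sites of the ancestor. If every site changes at rate at least $2\lambda$ in every context, then $\rho(x)\ge\lambda$ for all $x$ and all $N\ge4R$.

Finally, $\Phi$ is the standard normal distribution function. For a random variable $J$, we write $\|J\|_p$ for its $L^p$ norm, and
\[
\Delta(J)=\sup_{u\in\mathbb R}|\Prob(J\le u)-\Phi(u)|.
\]

\section{Summary of the results}\label{s:main}

Our main result is theorem~\ref{t:main}. We first explain why a new estimator is needed. Consider an RN+YpR model with a stationary ancestor. For a base $\nt b$ with stationary frequency $(\nt b)_*$, let
\[
(\nt b,\nt b)(t)=\Prob(X_0(0)=X_0(t)=\nt b),\qquad
[\nt b,\nt b](t)=\Prob(X^1_0(t)=X^2_0(t)=\nt b).
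\]
The estimators of \cite{F} equate these functions to their observed values. Conjecture~3.4 of \cite{F} asserts that, for $\nt b\in\{\nt A,\nt C\}$, both are diffeomorphisms from $[0,\infty)$ to $((\nt b)_*^2,(\nt b)_*]$. The case of $[\nt A,\nt A]$ was left open even for JC+CpG, as conjecture~6.4.

\begin{theo}\label{t:conj}
\textup{(i)} In every RN+YpR model with positive transversion rates, and for every base $\nt b$, the function $[\nt b,\nt b]$ is a decreasing diffeomorphism from $[0,\infty)$ to $((\nt b)_*^2,(\nt b)_*]$.

\textup{(ii)} There are RN+YpR models with positive rates in which each of $(\nt A,\nt A)$ and $(\nt C,\nt C)$ takes every value of some open interval at least three times.
\end{theo}

So the equation for the elapsed time in \cite{F} can have several solutions. Here is our replacement, which is the same in both settings.

\begin{defi}\label{d:est}
For $s\ge0$, define the following functions on $\Omega$:
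\[
D_s=\ee^{-sL}H,\qquad K_s=LD_s,\qquad V_s=D_s^2-\ee^{-sL}(H^2).
\]
The time estimator and the associated observed quantities are
\[
T=\inf\{s\ge0:D_s(Y)\le0\},\qquad
\kappa_\obs=\frac{K_T(Y)}N,\qquad \nu_\obs=\frac{V_T(Y)}N.
\]
If $T$ is finite and $\kappa_\obs$ and $\nu_\obs$ are positive, put $S=\kappa_\obs\sqrt{N/\nu_\obs}\,(T-t)$ and, for $0<\varepsilon<1$,
\[
I_\varepsilon=\left[T-\frac{\zeta(\varepsilon)}{\kappa_\obs}\sqrt{\frac{\nu_\obs}N},\;
T+\frac{\zeta(\varepsilon)}{\kappa_\obs}\sqrt{\frac{\nu_\obs}N}\right],
\qquad \zeta(\varepsilon)=\Phi^{-1}(1-\varepsilon/2).
\]
Otherwise, put $S=+\infty$ and $I_\varepsilon=\emptyset$.
\end{defi}

The estimator and the interval depend only on the rates and on the observed alignment. For the Jukes-Cantor model ($R=0$) in the elapsed time setting, with $\hat p=H(Y)/N<3/4$, one recovers the classical formulas
\begin{equation}\label{e:JC}
T=-\tfrac14\log(1-\tfrac43\hat p),\qquad\kappa_\obs=3,\qquad
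\nu_\obs=\hat p(1-\hat p)\ee^{8T}.
\end{equation}

\begin{theo}\label{t:main}
Let $\lambda$ and $\tau$ be positive. Consider any local model with range $R$ and speed $\Lambda$, any length $N$, any ancestor with $\rho(x)\ge\lambda$, and any time $0<t\le\tau$. In both settings,
\begin{equation}\label{e:BE}
\Delta(S)\le\frac C{\sqrt{Nt}},\qquad\text{hence}\qquad
|\Prob(t\in I_\varepsilon)-(1-\varepsilon)|\le\frac{2C}{\sqrt{Nt}}.
\end{equation}
With probability at least $1-C/(Nt)$, the length of $I_\varepsilon$ is at most $C\zeta(\varepsilon)\sqrt{t/N}$. Moreover, for $p\ge1$ and $1\le u\le\sqrt{Nt}$,
\begin{equation}\label{e:tail}
\Prob\bigl(|T-t|>u\sqrt{t/N}\bigr)\le C_pu^{-p}.
\end{equation}
The constant $C$ depends only on $(R,\Lambda,\lambda,\tau)$, and $C_p$ depends also on $p$.
\end{theo}

By conditioning, the theorem applies to a random ancestor with any distribution carried by $\{\rho\ge\lambda\}$. It thus covers all the RN+YpR models with positive transversion rates, at stationarity or not. Some condition on $\rho$ is needed, since an ancestor which cannot mutate gives no information on $t$. For fixed $t$, \eqref{e:tail} and the Borel-Cantelli lemma show that $T\to t$ almost surely, if $\rho(x)\ge\lambda$ for all large $N$.

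The time may also tend to zero with $N$, as long as $Nt\to\infty$. Here there is a gain even in the models of \cite{F}. For instance, when $r=0$ and $t\to0$, the asymptotic variance of $\sqrt N$ times the elapsed time estimator tends to $1/3$ in \cite{F}, while it is equivalent to $t/3$ for $T$.

The two orders of magnitude in theorem~\ref{t:main} cannot be improved.

\begin{prop}\label{p:opt}
There are $c>0$ and $N_0$, depending only on $(R,\Lambda,\tau)$, such that the following holds for $N\ge N_0$ and $1/N\le t\le\tau$.

\textup{(i)} For every local model and every ancestor, in both settings, every estimator makes an error of at least $c\sqrt{t/N}$ with probability at least $1/4$, at one of the two positive times $t$ and $t-2c\sqrt{t/N}$.

\textup{(ii)} For the Jukes-Cantor model in the elapsed time setting, $\Delta(S)\ge c/\sqrt{Nt}$.
\end{prop}

As in \cite{F}, the rates are supposed known. Our constants grow quickly with $\tau$. We do not claim that $T$ is efficient, nor that for long times its intervals are shorter than those of \cite{F} where these exist.

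The proofs are arranged as follows. Section~\ref{s:clt} contains the probabilistic tools, and section~\ref{s:proof} deduces theorem~\ref{t:main} and proposition~\ref{p:opt}. It uses properties of $D_s$ and $V_s$ which are proved independently in section~\ref{s:evol}. Section~\ref{s:conj} proves theorem~\ref{t:conj}. In appendix~\ref{a:clock}, theorem~\ref{t:clock} extends theorem~\ref{t:main} to two branches of unequal lengths, using an outgroup. Appendix~\ref{a:comp} shows that $D_s(Y)$ and $V_s(Y)$ can be approximated in $N^{1+o(1)}$ operations.

\section{Central limit theorems with error bounds}\label{s:clt}

From now on, the positive constants $c$ and $C$ depend only on $(R,\Lambda,\lambda,\tau)$ and on their subscripts, and they may change from line to line. We put $n=Nt$ and we assume that $n\ge1$, since theorem~\ref{t:main} is trivial otherwise. In this section, $Z$ may be any local model on $\cA^2$ with range $R$ and speed $2\Lambda$, started from a fixed sequence. Then $L$ denotes its generator restricted to the windows contained in $[1,N]$.

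Suppressing the windows with $j\notin[-N,2N]$ does not change $L$. It changes $Y$ only if one of the intervals $[-N,1]$ and $[N,2N]$ contains no silent bond. This event has probability at most $C\ee^{-cN}\le C_pn^{-p}$, which is negligible in all our bounds. We therefore assume that these windows are suppressed. The intensity $\mu$ of $\eta$ then has total mass
\begin{equation}\label{e:mass}
|\mu|=2\Lambda(3N+1)t\le Cn.
\end{equation}

\subsection{Moment computations}

For a function $F$ on $\Omega$ and $a\ge0$, put
\[
\cN_a(F)=\inf\ \max_{1\le i\le N}\sum_{k\ge0}\ee^{ak}\|f_{i,k}\|_\infty .
\]
The infimum is over the finite decompositions $F=\sum_{i=1}^N\sum_kf_{i,k}$ in which $f_{i,k}$ depends only on the sites of $[i-k,i+k]$. This is a norm. We call $F$ \emph{regular} if $\cN_a(F)\le C_a$ for every $a$, uniformly in $N$, in the model and in all other parameters. For example, $\cN_a(H)\le1$.

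A regular function satisfies
\begin{equation}\label{e:lip}
\|F\|_\infty\le CN,\qquad |F(y)-F(y')|\le C\,\#\{i:y_i\ne y_i'\}.
\end{equation}
Indeed, a change at one site changes $F$ by at most $2\cN_1(F)\sum_k(2k+1)\ee^{-k}$.

For a function $J$ of $\eta$, let $\nabla_\alpha J$ be its increment when the point $\alpha$ is added to $\eta$, and let $\nabla^2_{\alpha,\alpha'}=\nabla_\alpha\nabla_{\alpha'}$. We use the following result.

\begin{theo}[Last, Peccati and Schulte \cite{LPS}]\label{t:LPS}
Let $J$ be a bounded function of a Poisson process with finite intensity $\mu$. Then
\begin{equation}\label{e:poinc}
\var J\le\int\|\nabla_\alpha J\|_2^2\,\mu(d\alpha).
\end{equation}
Assume further that $\E J=0$, that $\var J=1$, and that
\[
\|\nabla_\alpha J\|_4,\qquad\|\nabla^2_{\alpha,\alpha'}J\|_4,\qquad
\int\|\nabla^2_{\alpha,\alpha''}J\|_4\,\mu(d\alpha'')
\]
are at most $b$ for all $\alpha$ and $\alpha'$. Then
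$\Delta(J)\le9|\mu|^{1/2}b^2+(1+\tfrac12\|J\|_4)|\mu|b^3$.
\end{theo}

Here \eqref{e:poinc} is the Poincar\'e inequality, recalled in \cite[(1.1)]{LPS}. The second assertion is \cite[theorem~1.2]{LPS}, which reads $\Delta(J)\le\gamma_1+\dots+\gamma_6$, simplified by H\"older's inequality. The terms $\gamma_1,\gamma_2,\gamma_5,\gamma_6$ defined there are at most $4$, $1$, $1$, $3$ times $|\mu|^{1/2}b^2$ respectively. The terms $\gamma_3$ and $\gamma_4$ are at most $|\mu|b^3$ and $\frac12\|J\|_4|\mu|b^3$.

Let $\bar Y$ be the alignment at time $t$ obtained by using only the points of the windows contained in $[1,N]$. Thus $\E F(\bar Y)=\ee^{tL}F(z)$.

\begin{lemm}\label{l:mom}
Let $F$ be regular and $U=F(Y)-\E F(Y)$. For every $p\ge1$, and all points $\alpha$ and $\alpha'$ attached to windows $W_j$ and $W_{j'}$,
\begin{align*}
\|F(Y)-F(\bar Y)\|_p&\le C_p,&\|\nabla_\alpha U\|_p&\le C_p,\\
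\|\nabla^2_{\alpha,\alpha'}U\|_p&\le C_p\ee^{-c_p|j-j'|},&\|U\|_p&\le C_p\sqrt n.
\end{align*}
\end{lemm}

\begin{proof}
The alignments $Y$ and $\bar Y$ agree outside the blocks of the sites $1$ and $N$. With \eqref{e:lip}, this gives the first bound.

Let $E_j$ be the union of the blocks which meet $W_j$. It is an interval containing $j$, and $\Prob(|E_j|>k)\le C\ee^{-ck}$. Adding $\alpha$ changes $Z(t)$ only in $E_j$, and adding both points changes it only in $E_j\cup E_{j'}$. Hence
\begin{equation}\label{e:crude}
|\nabla_\alpha U|\le C|E_j|,\qquad
|\nabla^2_{\alpha,\alpha'}U|\le C(|E_j|+|E_{j'}|),
\end{equation}
which gives the second bound.

Put $\ell=|j-j'|$, and suppose that $|E_j|$ and $|E_{j'}|$ are at most $\ell/4$. These intervals are then at distance at least $\ell/2$, and the effect of each added point on its own interval does not depend on the presence of the other point. So a term $f_{i,k}$ contributes to $\nabla^2_{\alpha,\alpha'}U$ only if $[i-k,i+k]$ meets both intervals. This forces $k\ge\ell/4$ and leaves at most $2k+1$ values of $i$. Thus
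\[
|\nabla^2_{\alpha,\alpha'}U|\le C\sum_{k\ge\ell/4}(2k+1)\ee^{-k}.
\]
The complementary event has probability at most $C\ee^{-c\ell}$. On it, we use \eqref{e:crude} and the Cauchy-Schwarz inequality. This gives the third bound.

The last bound for $p=2$ follows from \eqref{e:poinc} and \eqref{e:mass}. Assume it for an integer $p\ge2$. We have
$|\nabla_\alpha(U^p)|\le p(|U|+|\nabla_\alpha U|)^{p-1}|\nabla_\alpha U|$.
So \eqref{e:poinc} applied to $U^p$, together with H\"older's inequality, yields
\[
\E U^{2p}\le C_pn^p+C_pn(\|U\|_{2p}+1)^{2p-2}.
\]
The finite number $y=\|U\|_{2p}/\sqrt n$ thus satisfies $y^{2p}\le C_p+C_p(y+1)^{2p-2}$, hence $y\le C_p$. Induction along the powers of two ends the proof.
\end{proof}

It is convenient to bound all the fluctuations by one random variable. A \emph{gauge} is a random variable of the form
\[
\xi=C\Bigl(1+\int\bigl(F_\gamma(Y)-\E F_\gamma(Y)\bigr)^2\,\varpi(d\gamma)\Bigr)^{1/2},
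\]
where $\varpi$ is a probability measure and the functions $F_\gamma$ are regular, uniformly in $\gamma$. A sum of a bounded number of gauges is bounded by a gauge. By lemma~\ref{l:mom} and Minkowski's inequality,
\begin{equation}\label{e:gauge}
\|\xi\|_p\le C_p\sqrt n.
\end{equation}

\begin{lemm}\label{l:sup}
Let $(F_{s,v})$ be a smooth family of functions on $\Omega$, indexed by a rectangle whose side lengths depend only on $\tau$. Assume that $F$, $\partial_sF$, $\partial_vF$ and $\partial_s\partial_vF$ are regular. Then
\[
\sup_{s,v}|F_{s,v}(Y)-\ee^{tL}F_{s,v}(z)|
\]
is bounded by a gauge. The same holds with one parameter or none.
\end{lemm}

\begin{proof}
By lemma~\ref{l:mom}, replacing $\ee^{tL}F_{s,v}(z)$ by $\E F_{s,v}(Y)$ costs at most $C$. It remains to apply, in each variable, the inequality $\sup_I\phi^2\le(1+|I|^{-1})\int_I(\phi^2+\phi'^2)$, valid for a smooth function $\phi$ on an interval $I$.
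\end{proof}

\subsection{Central limit theorem for regular functions}

The remainder in the delta method is quadratic in the fluctuations. We keep it inside the statistic, which avoids a logarithmic loss.

\begin{prop}\label{p:clt}
Let $F$ be regular, with $\ee^{tL}F(z)=0$ and $\sigma^2=\ee^{tL}(F^2)(z)\ge cn$. Let $\xi$ be a gauge, and put
\[
J_\pm=F(Y)/\sigma\pm\xi^2/n^{3/2}.
\]
Then $\Delta(J_\pm)\le C/\sqrt n$.
\end{prop}

\begin{proof}
Let $U$ be as in lemma~\ref{l:mom}, and write $U_1=\nabla_\alpha U$, $U_2=\nabla_{\alpha'}U$ and $U_{12}=\nabla^2_{\alpha,\alpha'}U$. Then
\[
\nabla_\alpha(U^2)=U_1(2U+U_1),\qquad
\nabla^2_{\alpha,\alpha'}(U^2)=2U_1U_2+U_{12}(2U+2U_1+2U_2+U_{12}).
\]
Apply this to each $F_\gamma$, use lemma~\ref{l:mom} with $p=8$, and integrate in $\gamma$. We get
\[
\|\nabla_\alpha(\xi^2)\|_4\le C\sqrt n,\qquad
\|\nabla^2_{\alpha,\alpha'}(\xi^2)\|_4\le C\bigl(1+\sqrt n\,\ee^{-c|j-j'|}\bigr).
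\]
Therefore, for $J=J_\pm$,
\[
\|\nabla_\alpha J\|_4\le\frac C{\sqrt n},\qquad
\|\nabla^2_{\alpha,\alpha'}J\|_4\le\frac C{\sqrt n}\Bigl(\ee^{-c|j-j'|}+\frac1n\Bigr).
\]
Each window has mass at most $2\Lambda\tau$ and $|\mu|\le Cn$, so the integral of the last bound in $\alpha'$ is at most $C/\sqrt n$.

The variable $F(\bar Y)/\sigma$ has mean $0$ and variance $1$. By lemma~\ref{l:mom} and \eqref{e:gauge}, its distance to $J$ in $L^2$ is at most $C/\sqrt n$. Hence
\[
|\E J|\le C/\sqrt n,\qquad|\sqrt{\var J}-1|\le C/\sqrt n,
\]
and the same two results give $\|J-\E J\|_4\le C$. We may assume that $n$ is large enough for $\var J\ge1/2$. Theorem~\ref{t:LPS}, with $b=C/\sqrt n$, gives the desired bound for $(J-\E J)/\sqrt{\var J}$. Finally, a shift and a change of scale of order $n^{-1/2}$ modify $\Phi$ by $O(n^{-1/2})$ uniformly.
\end{proof}

\subsection{Delta method for the first zero}

The next lemma is deterministic.

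\begin{lemm}\label{l:zero}
Let $m$, $d$ and $v$ be smooth real functions on $[0,\infty)$, and let $\sigma>0$. Assume that $m(0)=0$, that $m(u)\ge c_1Nu$ on $[0,\tau]$, that $\sigma^2\ge c_1n$, and that $|d''|$ and $|v'|$ are at most $C_1N$ on $[0,2\tau]$. Let $\xi$ be a number such that
\begin{equation}\label{e:hyp}
\sup_{0\le s\le t}|d(s)-m(t-s)|\le\xi,\qquad
|d'(t)+m'(0)|\le\xi,\qquad|v(t)-\sigma^2|\le\xi.
\end{equation}
There are $c_0>0$ and $C$, depending only on $(c_1,C_1,\tau)$, with the following property. If $\xi\le c_0n$, then $T=\inf\{s\ge0:d(s)\le0\}$ satisfies
\[
|T-t|\le C\xi/N,\qquad -d'(T)\ge c_1N/2,\qquad|v(T)-\sigma^2|\le\sigma^2/2,
\]
and
\[
\left|\frac{-d'(T)(T-t)}{\sqrt{v(T)}}-\frac{d(t)}\sigma\right|\le\frac{C\xi^2}{n^{3/2}}.
\]
\end{lemm}

\begin{proof}
Put $b=\min\{1/2,c_1/(4C_1\tau)\}$ and take $c_0<\min\{c_1/(4\tau),c_1b/2\}$. Since $m'(0)\ge c_1N$, for $|s-t|\le bt$ we have
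\[
-d'(s)\ge c_1N-\xi-C_1Nb\tau\ge c_1N/2.
\]
For $0\le s\le(1-b)t$, we have $d(s)\ge c_1bn-\xi>0$. Also $|d(t)|\le\xi$, so that $d((1+b)t)\le\xi-c_1bn/2<0$. Hence $T$ is the unique zero of $d$ in $[(1-b)t,(1+b)t]$, and $|T-t|\le2\xi/(c_1N)$.

Taylor's formula at $T$ now gives
\[
|d(t)+d'(T)(T-t)|\le C\xi^2/N\le C\tau\xi^2/n.
\]
Moreover, $|v(T)-\sigma^2|\le C\xi$, which is at most $\sigma^2/2$ if $c_0$ is small enough. Then $v(T)^{-1/2}\le Cn^{-1/2}$ and $|v(T)^{-1/2}-\sigma^{-1}|\le C\xi n^{-3/2}$. With $|d(t)|\le\xi$, this proves the last assertion.
\end{proof}

\section{Proofs of the results of section~\ref{s:main} for local models}\label{s:proof}

\begin{proof}[Proof of theorem~\ref{t:main}]
Put $m(u)=\ee^{uL}H(z)$ and $\sigma^2=\ee^{tL}(D_t^2)(z)$. Since $H(z)=0$, definition~\ref{d:est} gives, whatever the ancestor,
\begin{equation}\label{e:means}
\ee^{tL}D_s(z)=m(t-s),\qquad\ee^{tL}K_t(z)=m'(0),\qquad\ee^{tL}V_t(z)=\sigma^2.
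\end{equation}
In particular $\ee^{tL}D_t(z)=0$. By proposition~\ref{p:signal}, $m(u)\ge cNu$ on $[0,\tau]$ and $cn\le\sigma^2\le Cn$. By corollary~\ref{c:reg}, the functions $D_s$ and $V_s$ and their derivatives in $s$ are regular for $0\le s\le2\tau$.

Let $d(s)=D_s(Y)$ and $v(s)=V_s(Y)$, so that $-d'(s)=K_s(Y)$. The bounds on $d''$ and $v'$ required in lemma~\ref{l:zero} follow from \eqref{e:lip}. By \eqref{e:means} and lemma~\ref{l:sup}, there is a gauge $\xi$ for which \eqref{e:hyp} holds. Hence, on the event $\{\xi\le c_0n\}$,
\begin{equation}\label{e:final}
|T-t|\le\frac{C\xi}N,\quad\kappa_\obs\ge c,\quad0<\nu_\obs\le Ct,\quad
\Bigl|S-\frac{D_t(Y)}\sigma\Bigr|\le\frac{C\xi^2}{n^{3/2}}.
\end{equation}
By \eqref{e:gauge}, the complement of this event has probability at most $C_pn^{-p/2}$. The assertion on the length of $I_\varepsilon$ follows. So does \eqref{e:tail}, by \eqref{e:gauge} and Markov's inequality.

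Finally, define $J_\pm$ as in proposition~\ref{p:clt}, with $F=D_t$ and the gauge $\sqrt C\,\xi$. Then $J_-\le S\le J_+$ on $\{\xi\le c_0n\}$. Thus, for every real $u$,
\[
\Prob(J_+\le u)-C/n\le\Prob(S\le u)\le\Prob(J_-\le u)+C/n.
\]
Proposition~\ref{p:clt} gives \eqref{e:BE}.
\end{proof}

\begin{proof}[Proof of proposition~\ref{p:opt}]
(i) After the truncation of section~\ref{s:clt}, $Y$ results from a Poisson number of independent updates. The mean of this number is given by \eqref{e:mass}, and the distribution of each update does not depend on $t$. Two Poisson distributions with means $a$ and $a'$ have Hellinger affinity $\exp(-(\sqrt a-\sqrt{a'})^2/2)$, so their total variation distance is at most $|\sqrt a-\sqrt{a'}|$. For the two times in the statement, this is at most $2c\sqrt{8\Lambda}$. Choose $c<1/2$ small and $N_0$ large. Including the truncation error, the two distributions of $Y$ are then at distance at most $1/2$. The events that the estimator lies at distance less than $c\sqrt{t/N}$ from each of the two times are disjoint. So the two error probabilities add up to at least $1/2$.

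(ii) By \eqref{e:JC}, $S$ is a function of $H(Y)$, which is binomial with variance at most $3n$. By Chebyshev's inequality, $H(Y)$ has an atom of mass at least $c/\sqrt n$, and so has $S$. Since $\Phi$ is continuous, $\Delta(S)$ is at least half this mass.
\end{proof}

\section{Evolutions of $D_s$ and $V_s$ in local models}\label{s:evol}

The norm of $\ee^{-sL}$ can be exponential in $N$. We show that this operator nevertheless preserves regular functions.

Let $y^{j,w}$ be the alignment $y$ with the word $w$ written in $W_j$. A \emph{local operator of size $\beta$} is an operator $G=\sum_{j=1}^{N-R}G_j$ with
\[
G_jF(y)=\sum_wg_j(y_{W_j},w)\bigl(F(y^{j,w})-F(y)\bigr),\qquad
\sum_w|g_j(y_{W_j},w)|\le\beta.
\]
The coefficients may be negative or complex. The operator norm of $G_j$ for the uniform norm is at most $2\beta$. We put $\Gamma_G(F,F')=G(FF')-F\,GF'-F'\,GF$, that is,
\begin{equation}\label{e:Gamma}
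\Gamma_G(F,F')(y)=\sum_{j,w}g_j(y_{W_j},w)\bigl(F(y^{j,w})-F(y)\bigr)\bigl(F'(y^{j,w})-F'(y)\bigr).
\end{equation}

The following lemma is the analogue of Araki's estimate \cite{Ar}. It rests on the fact that an interval has only two ends.

\begin{lemm}\label{l:araki}
Let $G$ be a local operator of size $\beta$, and let $f$ depend only on the sites of $[i-k,i+k]$. Then $\ee^Gf$ is a finite sum $\sum_{\ell\ge0}f_\ell$, where $f_\ell$ depends only on the sites within distance $k+\ell R$ of $i$, and
\[
\|f_\ell\|_\infty\le\|f\|_\infty\,\ee^{2\beta(2k+2\ell R+1)}\frac{(4R\beta)^\ell}{\ell!}.
\]
\end{lemm}

\begin{proof}
Let $I_\ell$ be the set of sites of $[1,N]$ within distance $k+\ell R$ of $i$. Let $A_\ell$ be the sum of the $G_j$ with $W_j\subset I_\ell$. Let $B_\ell$ be the sum of the other $G_j$ whose window meets $I_\ell$. There are at most $2R$ of the latter, so
\[
\|A_\ell\|\le a_\ell=2\beta(2k+2\ell R+1),\qquad\|B_\ell\|\le4R\beta,
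\]
and $B_\ell=0$ for large $\ell$. If $\phi$ depends only on $I_\ell$, then $G\phi=A_\ell\phi+B_\ell\phi$. The first term depends only on $I_\ell$ and the second only on $I_{\ell+1}$. For $0\le u\le1$, define
\[
f_0(u)=\ee^{uA_0}f,\qquad
f_\ell(u)=\int_0^u\ee^{(u-u')A_\ell}B_{\ell-1}f_{\ell-1}(u')\,du'.
\]
By induction, $f_\ell(u)$ depends only on $I_\ell$, and its uniform norm is at most $\|f\|_\infty\ee^{a_\ell u}(4R\beta u)^\ell/\ell!$. The finite sum $\sum_\ell f_\ell(u)$ equals $f$ at $u=0$. Its derivative is $\sum_\ell(A_\ell+B_\ell)f_\ell(u)=G\sum_\ell f_\ell(u)$. So this sum is $\ee^{uG}f$, and we take $u=1$.
\end{proof}

\begin{prop}\label{p:reg}
Let $G$ be a local operator of size $\beta$ and let $a\ge0$. With a constant $C$ depending only on $(R,\beta,a)$,
\begin{gather*}
\cN_a(\ee^GF)\le C\cN_{a+4\beta}(F),\qquad\cN_a(GF)\le C\cN_{a+1}(F),\\
\cN_a(\Gamma_G(F,F'))\le C\cN_{2a+1}(F)\,\cN_{2a+1}(F').
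\end{gather*}
\end{prop}

\begin{proof}
Take decompositions $F=\sum f_{i,k}$ and $F'=\sum f'_{i,k}$. Applied to $f_{i,k}$, lemma~\ref{l:araki} gives pieces $f_\ell$ with
\[
\sum_\ell\ee^{a(k+\ell R)}\|f_\ell\|_\infty\le
\ee^{(a+4\beta)k}\|f_{i,k}\|_\infty\exp\bigl(2\beta+4R\beta\ee^{(a+4\beta)R}\bigr).
\]
Summing over $k$ proves the first bound. Next, $Gf_{i,k}$ depends only on the sites within distance $k+R$ of $i$, and its norm is at most $2\beta(2k+R+1)\|f_{i,k}\|_\infty$. This proves the second bound.

For the third, expand \eqref{e:Gamma} bilinearly. The term coming from $j$, $f_{i,k}$ and $f'_{i',k'}$ vanishes unless $[i-k,i+k]$ and $[i'-k',i'+k']$ both meet $W_j$. In that case, it depends only on the sites within distance $R+2k+2k'$ of $j$, and its norm is at most $4\beta\|f_{i,k}\|_\infty\|f'_{i',k'}\|_\infty$. We attach it to the site $j$. Given $j$ and $k$, there are at most $2k+R+1$ possible values of $i$, and likewise for $i'$. The bound follows, with $C=4\beta\ee^{aR}\bigl(\sum_k(2k+R+1)\ee^{-k}\bigr)^2$.
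\end{proof}

\begin{coro}\label{c:reg}
Let $G=s_1Q_1+s_2Q_2$ with $|s_1|,|s_2|\le3\tau$. The functions
\[
D=\ee^{-G}H,\qquad V=D^2-\ee^{-G}(H^2),
\]
and their partial derivatives in $(s_1,s_2)$ of any fixed order, are regular.
\end{coro}

\begin{proof}
Differentiating $u\mapsto\ee^{(u-1)G}\bigl((\ee^{-uG}H)^2\bigr)$ gives
\[
V=\int_0^1\ee^{(u-1)G}\,\Gamma_G(\ee^{-uG}H,\ee^{-uG}H)\,du.
\]
So $D$ and $V$ are regular by proposition~\ref{p:reg}. Since $Q_1$ and $Q_2$ commute,
\begin{equation}\label{e:ode}
\partial_{s_k}D=-Q_kD,\qquad\partial_{s_k}V=\Gamma_{Q_k}(D,D)-Q_kV\qquad(k=1,2).
\end{equation}
The same proposition now handles the derivatives, by induction on their order.
\end{proof}

It remains to bound the mean and the variance from below.

\begin{prop}\label{p:signal}
Let $L$ be a local operator of size $2\Lambda$ with nonnegative coefficients. Let $z\in\Omega$ satisfy $H(z)=0$ and $LH(z)\ge\lambda N$, and put $D_u=\ee^{-uL}H$. Then, for $0\le t\le\tau$,
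\[
\ee^{tL}H(z)\ge cNt,\qquad cNt\le\ee^{tL}(D_t^2)(z)\le CNt.
\]
\end{prop}

\begin{proof}
Use the graphical construction of the chain with generator $L$, and fix a site $i$. Any window which meets a window containing $i$ has its index in $[i-2R,i+R]$. Suppose that the windows with these indices carry exactly one point up to time $t$, and that this point, applied to $z$, creates a difference at $i$. The point then finds its window in the initial state, and the difference persists until time $t$. Since $h_i(z)=0$, the moves from $z$ which create a difference at $i$ have total rate $Lh_i(z)$. Hence
\[
\ee^{tL}h_i(z)\ge t\,Lh_i(z)\,\ee^{-2\Lambda(3R+1)t}.
\]
Summing over $i$ gives the first assertion.

For the second, differentiation shows that
\[
\ee^{tL}(D_t^2)(z)=\int_0^t\varphi(u)\,du,\qquad
\varphi(u)=\ee^{uL}\Gamma_L(D_u,D_u)(z).
\]
By \eqref{e:Gamma}, $\varphi\ge0$ on $[0,\tau]$. Since $H(z)=0$ and $H^2\ge H$,
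\[
\varphi(0)=L(H^2)(z)\ge LH(z)\ge\lambda N.
\]
Also $\varphi'(u)=\ee^{uL}\bigl(L\Gamma_L(D_u,D_u)-2\Gamma_L(D_u,LD_u)\bigr)(z)$. By proposition~\ref{p:reg} and \eqref{e:lip}, $\varphi$ and $|\varphi'|$ are at most $C_2N$ on $[0,\tau]$, for some constant $C_2$. The integral thus lies between $\frac12\lambda N\min\{t,\lambda/(2C_2)\}$ and $C_2Nt$. As $t\le\tau$, this proves the claim.
\end{proof}

\section{Evolutions of $(\nt b,\nt b)(t)$ and $[\nt b,\nt b](t)$ in RN+YpR models}\label{s:conj}

We use the encoding of dinucleotides by $\{\nt R,\nt C,\nt T\}\times\{\nt Y,\nt A,\nt G\}$, see \cite{BGP} and \cite[appendix~C]{F}. It merges the purines into $\nt R$ in first position, and the pyrimidines into $\nt Y$ in second position. The outer neighbours only influence transitions which this encoding hides. So, from any initial sequence, the encoded dinucleotide is a Markov chain with nine states. Let $\bar Q$ be its rate matrix. If the transversion rates are positive, the chain is irreducible. At stationarity it then follows its invariant distribution $\bar\pi$, which is positive.

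\begin{proof}[Proof of theorem~\ref{t:conj}]
(i) Let $f$ be the indicator of $\nt b$, in first position if $\nt b$ is a pyrimidine and in second position otherwise. Put $f_t=\ee^{t\bar Q}f$. The two lineages are independent given the ancestor, hence
\[
[\nt b,\nt b](t)=\sum_w\bar\pi(w)f_t(w)^2.
\]
Since $\bar\pi\bar Q=0$, differentiation gives
\[
[\nt b,\nt b]'(t)=-\sum_{w\ne w'}\bar\pi(w)\bar Q(w,w')\bigl(f_t(w')-f_t(w)\bigr)^2.
\]
By irreducibility, this vanishes only if $f_t$ is constant. Then $f=\ee^{-t\bar Q}f_t$ would be constant, which is false. So the derivative is negative for every $t\ge0$. The value at $0$ is $(\nt b)_*$. The limit at infinity is $(\nt b)_*^2$, because $f_t\to(\nt b)_*$.

(ii) Give every substitution the rate $1$, and add a rate $r\ge3000$ to each of the four substitutions
\[
\nt{CG}\to\nt{CA}\to\nt{TA}\to\nt{TG}\to\nt{CG}.
\]
This is an RN+YpR model. Both mechanisms preserve the image of the uniform distribution on dinucleotides under the encoding, so this image is $\bar\pi$.

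First let the cycle act alone, starting from $\bar\pi$, during the time $\theta/r$. The five states outside the cycle do not move. The others advance by a Poisson number of steps with mean $\theta$. Let $p_k$ be the probability that this number equals $k$ modulo $4$, so that $p_0-p_2=\operatorname{Re}\ee^{\theta(\mathrm i-1)}=\ee^{-\theta}\cos\theta$. Summing over the initial states $\nt{CY}$, $\nt{CG}$ and $\nt{CA}$, the probability of seeing $\nt C$ at both times is
\[
\psi(\theta)=\frac18+\frac{p_0+p_1}{16}+\frac{p_0+p_3}{16}
=\frac{3+\ee^{-\theta}\cos\theta}{16}.
\]
The initial states $\nt{RA}$, $\nt{CA}$ and $\nt{TA}$ give the same value for $\nt A$.

The Jukes-Cantor substitutions hit the two sites at total rate $6$, independently of the initial state, and $(\nt b)_*=1/4$. Hence, for $\nt b\in\{\nt A,\nt C\}$,
\[
|(\nt b,\nt b)(\theta/r)-\psi(\theta)|\le\frac{3\theta}{2r}.
\]
It follows that
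\[
(\nt b,\nt b)\Bigl(\frac{3\pi}{2r}\Bigr)-(\nt b,\nt b)\Bigl(\frac{3\pi}{4r}\Bigr)
\ge\frac{\ee^{-3\pi/4}}{16\sqrt2}-\frac{27\pi}{8r}>0.004-\frac{11}r>0.
\]
Both values lie in $(0.18,0.19)$. The function $(\nt b,\nt b)$ is continuous, starts at $1/4$ and tends to $1/16$. So it takes every value strictly between these two at least three times.
\end{proof}

\appendix

\section{Extension of theorem~\ref{t:main} to unequal branch lengths}\label{a:clock}

The divergence setting assumes that both lineages evolve for the same time. An outgroup removes this assumption, in the spirit of the relative rate test of Sarich and Wilson \cite{SW}.

Let an arbitrary root $x$ produce, independently, a sequence $X^0$ after a time $t_0$ and the outgroup $X^3$ after a time $t_3$. Let $X^0$ produce, independently, $X^1$ and $X^2$ after times $t_1$ and $t_2$. The four times are unknown and lie in a known interval $[0,\tau]$. We observe $X^1$, $X^2$ and $X^3$ on $[1,N]$, and we write $Y^{kl}=(X^k_{1:N},X^l_{1:N})$. Put
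\[
t=\frac{t_1+t_2}2,\qquad\delta=\frac{t_1-t_2}2,\qquad L=Q_1+Q_2,\qquad M=Q_1-Q_2.
\]
Thus $2t$ is the distance between $X^1$ and $X^2$ in the tree.

Let $B_{s,v}=\ee^{-sQ_1-vQ_2}H$. Let $\hat\delta$ be the smallest minimizer on $[-\tau/2,\tau/2]$ of
\[
\Psi(\theta)=\max_{|s|,|v|\le2\tau}\bigl|B_{s+\theta,v}(Y^{13})-B_{s-\theta,v}(Y^{23})\bigr|.
\]
Define $T$, $S$ and $I_\varepsilon$ by definition~\ref{d:est}, with $Y=Y^{12}$ and with $\ee^{-sL}$ replaced by $\ee^{-sL-\hat\delta M}$. Here $\hat\delta$ is treated as a constant when the operators are applied.

\begin{theo}\label{t:clock}
Assume that $t>0$ and that $\rho\ge\lambda$ for every sequence. Then all the conclusions of theorem~\ref{t:main} hold for these $T$, $S$ and $I_\varepsilon$.
\end{theo}

\begin{proof}
As before, we assume that $n=Nt\ge1$. The truncation of section~\ref{s:clt} remains negligible, as one sees by superposing the Poisson processes of the four branches. All the families of functions below are regular by corollary~\ref{c:reg}.

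\emph{The outgroup.} Put $g(u,v)=B_{-u,v}(Y^{03})$ and $m_1(u)=\ee^{uQ_1}H(x_{1:N},x_{1:N})$. Proposition~\ref{p:signal}, with $2\tau$ in place of $\tau$, gives $m_1(u)\ge cNu$ on $[0,2\tau]$. The pair $(X^0,X^3)$ is the state at time $\tau$ of a local model whose restricted generator is $(t_0Q_1+t_3Q_2)/\tau$. Apply lemma~\ref{l:sup} and \eqref{e:gauge} to this model and to the family $Q_1B_{t_0-u,t_3}$. We get
\[
\Bigl\|\sup_{0\le u\le2\tau}|\partial_ug(u-t_0,t_3)-m_1'(u)|\Bigr\|_p\le C_p\sqrt N.
\]
Integrating in $u$, we see that outside an event of probability at most $C_pN^{-p/2}$,
\begin{equation}\label{e:out}
g(u-t_0,t_3)-g(-t_0,t_3)\ge cNu\qquad(0\le u\le2\tau).
\end{equation}
The exceptional event is negligible in all the conclusions. From now on, we condition on a value of $(X^0,X^3)$ for which \eqref{e:out} holds.

The pair $(X^1,X^2)$ is then the state at time $t$ of a local model with speed $2\Lambda$, initial word $z=Y^{00}$, and restricted generator $\tilde L=(t_1Q_1+t_2Q_2)/t$. Note that $t\tilde L=tL+\delta M$. We apply section~\ref{s:clt} to this model.

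\emph{The error on $\delta$.} Freezing the second word of a regular function leaves it regular. So lemma~\ref{l:sup} gives a gauge $\xi$ such that
\[
|B_{s,v}(Y^{k3})-g(t_k-s,v)|\le\xi\qquad(k=1,2,\quad|s|,|v|\le3\tau).
\]
The difference in the definition of $\Psi(\theta)$ is therefore within $2\xi$ of
\[
g(t-s+\delta-\theta,v)-g(t-s-\delta+\theta,v).
\]
In particular $\Psi(\delta)\le2\xi$. For any $\theta\in[-\tau/2,\tau/2]$, take $v=t_3$ and $s=t+t_0-|\theta-\delta|$. The first arguments of $g$ become $2|\theta-\delta|-t_0$ and $-t_0$, in some order. By \eqref{e:out}, $\Psi(\theta)\ge cN|\theta-\delta|-2\xi$. Hence
\begin{equation}\label{e:delta}
|\hat\delta-\delta|\le C\xi/N.
\end{equation}

\emph{The effect of this error.} Put
\[
D_{s,\theta}=\ee^{-sL-\theta M}H,\qquad V_{s,\theta}=D_{s,\theta}^2-\ee^{-sL-\theta M}(H^2),
\]
so that $D_{t,\delta}=\ee^{-t\tilde L}H$. Let $m(u)=\ee^{uL}H(z)$ and $\sigma^2=\ee^{t\tilde L}(D_{t,\delta}^2)(z)$. Proposition~\ref{p:signal}, applied to $L$ and to $\tilde L$, gives $m(u)\ge cNu$ on $[0,\tau]$ and $cn\le\sigma^2\le Cn$. The map $F\mapsto\ee^{t\tilde L}F(z)$ sends
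\[
D_{s,\delta},\quad LD_{t,\delta},\quad V_{t,\delta},\quad MD_{t,\delta}
\qquad\text{to}\qquad
m(t-s),\quad m'(0),\quad\sigma^2,\quad MH(z).
\]
The two words of $z$ are equal and $H$ is symmetric, so $MH(z)=0$. By lemma~\ref{l:sup}, we may enlarge $\xi$ so that $|MD_{t,\delta}(Y)|\le\xi$, and so that \eqref{e:hyp} holds for $d(s)=D_{s,\delta}(Y)$ and $v(s)=V_{s,\delta}(Y)$.

The derivatives in $\theta$ of $D_{s,\theta}$, $LD_{s,\theta}$ and $V_{s,\theta}$ are bounded by $CN$. By \eqref{e:delta}, condition \eqref{e:hyp} thus holds also for $d(s)=D_{s,\hat\delta}(Y)$ and $v(s)=V_{s,\hat\delta}(Y)$, with $C\xi$ in place of $\xi$. Moreover, Taylor's formula in $\theta$ gives
\[
|D_{t,\hat\delta}(Y)-D_{t,\delta}(Y)|\le\xi|\hat\delta-\delta|+CN(\hat\delta-\delta)^2\le C\xi^2/N.
\]
Lemma~\ref{l:zero} now yields \eqref{e:final} on an event $\{\xi\le cn\}$, with $D_{t,\delta}$ in place of $D_t$. We conclude as in section~\ref{s:proof}, using proposition~\ref{p:clt} with $F=D_{t,\delta}$, and we integrate over $(X^0,X^3)$.
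\end{proof}

\section{Computation of $D_s(Y)$ and $V_s(Y)$}\label{a:comp}

The matrix $L$ never has to be formed. Fix $\cA$, $R$, $\Lambda$ and $\tau$. The proof of corollary~\ref{c:reg} applies to complex $s$. It shows that $|D_s|$ and $|V_s|$ are at most $C_bN$ on the disc $|s|\le b$, for every $b$. By Cauchy's inequalities, their Taylor coefficients of degree $k$ are at most $C_bNb^{-k}$. Since $b$ is arbitrary, Taylor polynomials of degree $o(\log N)$ approximate both functions and their first two derivatives within $1/N$ on $[0,2\tau]$.

The coefficients are obtained recursively from $D_0=H$, $V_0=0$ and, as in \eqref{e:ode},
\[
\partial_sD_s=-LD_s,\qquad\partial_sV_s=\Gamma_L(D_s,D_s)-LV_s.
\]
By induction, each coefficient of degree $k$ is a sum of $N$ functions of $O(k+1)$ consecutive sites. These functions can be tabulated in $N\ee^{O(k+1)}$ arithmetic operations. The polynomials which approximate $D_s(Y)$ and $V_s(Y)$ therefore cost $N^{1+o(1)}$ operations.

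\end{document}
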